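\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\KK}{\mathcal K}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Nonparametric Estimation in Fractional SDE with an Unobserved Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One path of $dX=b(X)dt+dU+\sigma dB$ is observed on $[0,T]$. Here $B$ is a fractional Brownian motion of index $H\neq 1/2$, $b$ is smooth and confining, and $U$ is an unobserved input for which there is no model. The input has sub-Gaussian local H\"older norms of a known order $\gamma>2H$, and it may be revised, in view of the whole past, once per period of order $T^{-\eta}$. For every $\beta<(\gamma-2H)/(2\gamma-2H)$ and $\eta$ small enough, we estimate $b'$ at rate $T^{-\beta}$, uniformly in the input, on any compact interval where $b$ is not a polynomial. For $\gamma=1$ and $H<1/2$, the exponent $(1-2H)/(2-2H)$ is optimal. Affine drifts are not identifiable when $\gamma<1+H$, and for $H=1/2$, $\gamma=1$, some non-polynomial drifts are not identifiable either.
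\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X$ be the solution of
\begin{equation}\label{main}
X(t)=X_0+\int_0^t b(X(s))ds+U(t)+\sigma B(t),
\end{equation}
with $\sigma>0$ and $B$ a fractional Brownian motion of index $H\in\,]0,1[$. One path of $X$ is observed on $[0,T]$. The process $U$, called the input, is not observed. We want to recover $b$. A constant can be moved from $b$ to $dU/dt$, so the target is $b'$.

When $U=0$, parametric estimators are studied in Kleptsyna and Le Breton \cite{KB}, Hu, Nualart and Zhou \cite{HNZ}, and Panloup, Tindel and Varvenne \cite{PTV}. Nonparametric estimators are studied in Saussereau \cite{SAU} and in Comte and Marie \cite{CM19}, our starting point. For $H>1/2$ and a smooth contractive drift, and under a condition on the occupation density, \cite{CM19} estimates $b(x)$ at rate $T^{-\beta}$ for $\beta<(1-H)/3$. That estimator contains a Skorokhod integral, which is approximated by means of a second path driven by the same noise. For independent paths, see \cite{CM21} and Marie \cite{MAR}.

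The works with $U\neq0$ that we know of give the input a structure. Dehling, Franke and Woerner \cite{DFW} and Marie and Raynaud de Fitte \cite{MRF} use periodicity or almost periodicity. In the physics literature, Willers and Kamps \cite{WK} and Dieball et al.\ \cite{DRLW} reconstruct a drift that is masked by a stationary correlated noise.

The application proposed in \cite{CM19} is the elimination of a drug, with a protocol repeated identically on one patient. We ask whether a single record is enough when the protocol is unknown, and the dose may be adjusted according to earlier concentrations. The obstacle is that $\int_0^\cdot b(X(s))ds$ may be smoother than $U$. So every wrong drift explains the observed path with an input that looks acceptable, and a controller can imitate that drift with a vanishing delay.

We prove that, for $H\ne1/2$, one record is enough. Suppose that $U$ is $\gamma$-H\"older with $\gamma>2H$, in the sense of Definition \ref{inputs}, and is revised at most once per period of order $T^{-\eta}$. Put
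\begin{equation}\label{exponent}
\beta^*:=\frac{\gamma-2H}{2(\gamma-H)}.
\end{equation}
If $b$ is smooth, confining and not a polynomial on a compact interval $I$, then $b'$ can be estimated on $I$ at rate $T^{-\beta}$, for every $\beta<\beta^*$ and $\eta$ small enough (Theorem \ref{upper}). No stationarity, ergodicity or contractivity is needed. For $H<1/2$, one can take $\gamma=1$, which allows any bounded measurable rate $dU/dt$. In that case the exponent $\beta^*$ is optimal (Theorem \ref{lower}). With $\gamma=1$, the conclusion fails for Brownian noise (Proposition \ref{wonham}). It also fails for affine drifts when $\gamma<1+H$ (Proposition \ref{affine}).

The estimator rests on the identity $\E(\He_n(N+a))=a^n$, where $N$ is standard normal and $\He_n$ is the $n$-th Hermite polynomial. From the residual of a candidate drift, we extract one normalized Gaussian coordinate at a small time scale $\tau$. The input cannot react to this coordinate, so it contributes $O(\tau^{n(\gamma-H)})$ to the $n$-th Hermite moment. An error in the drift does react to it, and contributes a term of order $\tau^{nH+1-2H}$ or $\tau^{nH+2-2H}$. If $\gamma>2H$, the second effect dominates for large $n$.

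Several ideas come from elsewhere. Estimating equations that are insensitive to a nuisance parameter up to a high order appear in Waterman and Lindsay \cite{WL} and in Bonhomme, Jochmans and Weidner \cite{BJW}. Unbiased estimators of powers of a Gaussian mean, and lower bounds by moment matching, are used in \cite{LNS,CL}. Identification through nonlinearity is known for measurement error models \cite{SH}. Proposition \ref{wonham} is a reinterpretation of Wonham's filter \cite{WON}.

The results have limits. The observation is continuous in time. The estimator involves only Lebesgue integrals of one path and a finite minimization, but we give no efficient algorithm. The lower bound uses feedback. We do not know the optimal exponent for inputs independent of $B$, or for $H>1/2$.

Section 2 introduces the inputs and two tools. Section 3 states the results, and Section 4 contains the remaining proofs.

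\medskip\noindent
\textbf{Notations:}
\begin{enumerate}
\item $I$ is a compact interval of positive length, $I^a:=I+[-a,a]$, and $\|f\|_I:=\sup_I|f|$. The horizon $T$ is an integer.
\item For $\gamma>0$ and $k=\lceil\gamma\rceil-1$, the $C^\gamma$ norm of $f$ is $\max_{i\leqslant k}\|f^{(i)}\|_\infty$ plus the $(\gamma-k)$-H\"older seminorm of $f^{(k)}$. We write $[U]_t$ for the $C^\gamma$ norm of $U-U(t)$ on $[t,t+1]\cap[0,T]$.
\item $\He_n(y):=(-1)^ne^{y^2/2}\frac{d^n}{dy^n}e^{-y^2/2}$ and $\widehat f(\omega):=\int e^{-i\omega s}f(s)ds$.
\item Constants $C$ do not depend on $T$ or on the input. ``With high probability'' means with a probability tending to $1$, uniformly over the class of inputs considered.
\end{enumerate}

\section{Inputs, probes and an occupation bound}

\subsection{The drift and the input}
Take $B$ two-sided. Let $\mathcal G$ be a $\sigma$-algebra independent of $B$, rich enough for the randomizations below, and put $\F_t:=\mathcal G\vee\sigma(B(s):s\leqslant t)$ for $t\geqslant0$.

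\begin{assumption}\label{drift}
The map $b$ is infinitely differentiable, and $\sgn(x)b(x)\leqslant L-M|x|$ on $\R$ for some $L,M>0$.
\end{assumption}

Put $Z:=U+\sigma B$ and $o_k:=\sup_{[k,k+1]}|Z-Z(k)|$. On $[k,k+1]$, the function $y:=X-Z+Z(k)$ satisfies $|y|'\leqslant L-M(|y|-o_k)$ whenever $|y|>o_k$. Hence Equation \eqref{main} has a unique global solution, and
\begin{equation}\label{apriori}
|X(t)|\leqslant e^{-M(t-k)}|X(k)|+2o_k+L/M\ ;\quad t\in[k,k+1].
\end{equation}

\begin{definition}\label{inputs}
For $\gamma,K,\eta>0$, put $\Delta:=2^{-\lceil\eta\log_2T\rceil}$ and $t_j:=j\Delta$. The class $\mathcal U_T(\gamma,K,\eta)$ consists of the pairs $(X_0,U)$ such that:
\begin{enumerate}
\item $X_0$ is $\F_0$-measurable, $\E|X_0|\leqslant K$ and $U(0)=0$.
\item For every $j$, the restriction of $U$ to $[0,t_{j+1}]$ is $\F_{t_j}$-measurable.
\item For every $t\in[0,T[$, $\E\exp([U]_t^2/K^2)\leqslant2$.
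\end{enumerate}
\end{definition}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Condition (2) holds for deterministic inputs, for $\mathcal G$-measurable ones, and for any feedback with a delay of at least $T^{-\eta}$. The classes increase with $\eta$. Some such condition is needed, since $U=\int_0^\cdot g(X(s))ds$ cannot be told apart from a change of drift.
\item If $\gamma>H$, the dyadic quadratic variations of $X$ on $[0,1]$ are almost surely equivalent to those of $\sigma B$, so they determine $H$ and $\sigma$. We treat both as known, and take $\sigma=1$ by rescaling $X$.
\end{enumerate}

\subsection{Probes}
With $C_H:=\Gamma(2H+1)\sin(\pi H)$, Wiener integrals satisfy
\begin{equation}\label{covariance}
\E\left(\int f\,dB\int g\,dB\right)=\frac{C_H}{2\pi}\int\widehat f(\omega)\overline{\widehat g(\omega)}|\omega|^{1-2H}d\omega.
\end{equation}
For $\ell\in C_c^\infty(\R)$, define the smooth function $A\ell$ by $\widehat{A\ell}(\omega):=C_H^{-1}i\omega|\omega|^{2H-1}\widehat\ell(\omega)$. Outside the support of $\ell$,
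\begin{equation}\label{kernel}
A\ell(s)=-\frac{\cot(\pi H)}{\pi}\int\frac{\sgn(s-r)}{|s-r|^{1+2H}}\ell(r)dr.
\end{equation}
This kernel vanishes only for $H=1/2$.

Call $\ell$ \emph{normalized} if it is supported in $]0,\infty[$ and $\int\ell'A\ell=1$. For such an $\ell$, $t\geqslant0$ and $\tau>0$, put
\begin{equation}\label{split}
N:=\tau^{-H}\int A\ell\left(\frac{s-t}{\tau}\right)dB(s),\qquad
B^\perp:=B-\tau^HN\ell\left(\frac{\cdot-t}{\tau}\right).
\end{equation}
By \eqref{covariance}, $\E(N^2)=1$ and $\E(NB(s))=\tau^H\ell((s-t)/\tau)$. So $N$ is independent of $\mathcal G\vee\sigma(B^\perp)$, and this $\sigma$-algebra contains $\F_t$.

Let $p:=\lceil2\gamma\rceil+2$. A \emph{probe} is a normalized $\ell$ supported in $]0,1[$ with $\int s^i\ell(s)ds=0$ for $0\leqslant i<p$. By \eqref{kernel}, and since $\widehat{A\ell}(\omega)=O(|\omega|^{p+2H})$ near $0$, the function $\phi:=A\ell$ satisfies
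\begin{equation}\label{decay}
|\phi(s)|+|\phi'(s)|\leqslant C(1+|s|)^{-p-1},\qquad\int s^i\phi(s)ds=0\quad(0\leqslant i<p).
\end{equation}
For a fixed integer $m$, and with the convention $\ell^0=1$, define
\[
\mu_i(\ell):=\int A\ell(s)\ell(s)^ids,\qquad
\nu_i(\ell):=\int A\ell(s)\ell(s)^i\int_{-\infty}^s\ell(r)^{m-i}dr\,ds.
\]
The operator $A$ is antisymmetric, so $\mu_1=0$.

\begin{lemma}\label{probes}
Let $H\neq1/2$, $d\geqslant2$ and $m\geqslant2d-1$. There is a finite set $\mathcal L$ of probes such that $\mu_d(\ell)\neq0$ for some $\ell\in\mathcal L$, and the vectors $(\nu_0(\ell),\dots,\nu_{d-2}(\ell))$, $\ell\in\mathcal L$, span $\R^{d-1}$.
\end{lemma}

\subsection{Occupation of small intervals}
No ergodic theorem is available for Equation \eqref{main}. The next result replaces it. Let $\mathcal J$ be the partition of $I$ into $\Delta^{-m-1}$ intervals of equal length.

\begin{proposition}\label{occupation}
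There is $a_H>0$, depending only on $H$, with the following property. Let $\gamma>H$, let Assumption \ref{drift} hold, and let $\eta$ be small enough in terms of $H$ and $m$. Then, with high probability over $\mathcal U_T(\gamma,K,\eta)$,
\[
\frac{\Delta}{T}\sum_{0<t_j<T}\mathbf 1_J(X(t_j))\geqslant\Delta^{a_H}|J|\ ;\quad\forall J\in\mathcal J.
\]
\end{proposition}

\section{Convergence of the Hermite estimator of the drift function}

\subsection{Why affine drifts and Brownian noise are excluded}
In each of the next two propositions, drifts with different derivatives produce the same law of $X$. So no estimator of $b'$ is consistent for both.

\begin{proposition}\label{affine}
Let $H\in\,]0,1[$, $\gamma<1+H$ and $0<\lambda_0<\lambda_1$. For $K$ large enough, there are two pairs $(X_0,U)$, belonging to $\mathcal U_T(\gamma,K,\eta)$ for all $T$ and $\eta$, with which the drifts $-\lambda_0x$ and $-\lambda_1x$ give the same law of $X$.
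\end{proposition}

\begin{proof}
Let $f(\omega):=C_H|\omega|^{1-2H}/(2\pi)$. The stationary solution $X^0$ with drift $-\lambda_0x$ and $U=0$ is a centered Gaussian process with spectral density $f/(\omega^2+\lambda_0^2)$, see \cite{CKM}. Let $u$ be a $\mathcal G$-measurable copy of $(\lambda_1^2-\lambda_0^2)^{1/2}X^0$. The process $X^1(t):=\int_{-\infty}^te^{-\lambda_1(t-s)}(u(s)ds+dB(s))$ is centered and Gaussian, with spectral density
\[
\frac{f}{\omega^2+\lambda_1^2}\left(1+\frac{\lambda_1^2-\lambda_0^2}{\omega^2+\lambda_0^2}\right)=\frac{f}{\omega^2+\lambda_0^2}.
\]
The stationary process $u$ is H\"older continuous of every order below $H$. By Fernique's theorem, $(X^1(0),\int_0^\cdot u)$ is admissible for large $K$.
\end{proof}

\begin{proposition}\label{wonham}
Let $H=1/2$ and $X_0=0$. There is a process $u$, independent of $B$ and with $|u|=1$, such that the following two models give the same law of $X$:
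\[
b(x)=-\sinh(2x),\ U=\int_0^\cdot u\qquad\text{and}\qquad b(x)=\tanh(x)-\sinh(2x),\ U=0.
\]
\end{proposition}

\begin{proof}
Let $u$ be the stationary Markov chain on $\{-1,1\}$ with jump rate $1$, and let $Z=\int_0^\cdot u+B$. Put $\pi(t):=\E(u(t)\,|\,Z(s),s\leqslant t)$. By \cite{WON} (see also \cite[Chapter 9]{LS}), $W:=Z-\int_0^\cdot\pi$ is a Brownian motion, and
\[
d\pi=-2\pi\,dt+(1-\pi^2)dW,\qquad\pi(0)=0.
\]
Let $X$ solve $dX=(\tanh X-\sinh 2X)dt+dW$ with $X(0)=0$. By It\^o's formula and pathwise uniqueness, $\tanh X=\pi$. Therefore $dX=-\sinh(2X)dt+dZ$.
\end{proof}

\subsection{The estimator and its rate of convergence}
Let $H\ne1/2$ and $\gamma>2H$, and put
\[
\kappa:=\min\{\gamma-2H,\,H,\,1-H,\,|1-2H|\}\in\,]0,1/3].
\]
The tuning parameters are $\eta>0$ and two integers $d,m$ such that
\begin{equation}\label{orders}
\begin{cases}
d=2\text{ and }m\geqslant3&\text{if }H>1/2,\\
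d\geqslant2\text{ and }m+1\geqslant3(d+1)/\kappa&\text{if }H<1/2.
\end{cases}
\end{equation}
Take $\mathcal L$ from Lemma \ref{probes}. For $n\in\{d+1,m+1\}$, define the time scale $\tau_n$ by
\[
\tau_n^{n(\gamma-H)}=T^{-1/2},
\]
and write $\bar\tau:=\tau_{m+1}\geqslant\tau_{d+1}$. We always take $\eta$ so small, and $T$ so large, that
\begin{equation}\label{small}
\bar\tau^\kappa\leqslant\Delta^{2m+4}.
\end{equation}
In particular, $\tau_n^{1/2}\leqslant\tau_n^{H/4}\leqslant\Delta$.

Fix $\chi\in C_c^\infty(]-1,1[)$ equal to $1$ on $[-1/2,1/2]$. For $\ell\in\mathcal L$, put $\phi_\tau(s):=A\ell(s)\chi(\sqrt\tau s)$. The residuals of a candidate drift $c$ are
\[
Y_j^{n,\ell}(c):=\tau_n^{-H}\int\phi_{\tau_n}\left(\frac{t-t_j}{\tau_n}\right)\big(dX(t)-c(X(t))dt\big),
\]
where the integral against $dX$ is defined by parts. The contrast is
\[
\mathcal R_T(c):=\max_{n\in\{d+1,m+1\}}\ \max_{\ell\in\mathcal L}\ \max_{J\in\mathcal J}
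\left|\frac\Delta T\sum_{0<t_j<T}\mathbf 1_J(X(t_j))\He_n(Y_j^{n,\ell}(c))\right|.
\]
Let $D:=m+1+\lceil2/\eta\rceil$. Consider the functions $c\in C^D(\R)$ supported in $I^2$ whose derivatives of order $0,\dots,D$ are bounded by $\log T$. By \cite[Theorem 2.7.1]{VW}, this set contains a $T^{-1}$-net $\mathcal N_T$ for the uniform norm, with $\log|\mathcal N_T|\leqslant C(T\log T)^{1/D}$. The \emph{Hermite estimator} $\widehat b_T$ is a minimizer of $\mathcal R_T$ over $\mathcal N_T$.

\begin{theorem}\label{upper}
Let $H\neq1/2$, $\gamma>2H$ and $0<\beta<\beta^*$. One can choose $d$, $m$ and $\eta$, depending only on $H$, $\gamma$ and $\beta$, so that the following holds. If $b$ satisfies Assumption \ref{drift} and its restriction to $I$ is not a polynomial, then for every $K>0$,
\begin{equation}\label{rate}
\sup_{(X_0,U)\in\mathcal U_T(\gamma,K,\eta)}\PP\big(\|\widehat b_T'-b'\|_I>T^{-\beta}\big)\xrightarrow[T\to\infty]{}0.
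\end{equation}
The convergence is uniform over any set of such drifts that is compact in $C^\infty(\R)$ and has common constants $L,M$.
\end{theorem}

A non-polynomial drift satisfies $b^{(m)}\not\equiv0$ for every $m$. So Theorem \ref{upper} follows from the next result by taking $n_*$ large.

\begin{proposition}\label{finite}
Let $H\ne1/2$ and $\gamma>2H$, and assume \eqref{orders}. Put $n_*:=m+1$ if $H>1/2$, and $n_*:=d+1$ if $H<1/2$. Let
\[
0<\beta<\beta^*-\frac{1-H}{n_*(\gamma-H)}.
\]
If $\eta$ is small enough in terms of $H,\gamma,\beta,d,m$, then \eqref{rate} holds, with the same uniformity, for all $b$ satisfying Assumption \ref{drift} and $\|b^{(m)}\|_I>0$.
\end{proposition}

\noindent\textbf{Examples.}
\begin{enumerate}
\item The drifts of \cite{CM19} are Lipschitz, so they are polynomial only if they are affine. For these drifts, $H\neq 1/2$ and $2H<\gamma<1+H$, there is a dichotomy. Either $b$ is affine and $b'$ is not identifiable, or Theorem \ref{upper} applies on every sufficiently large interval.
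\item For $\gamma=1+H$, we get $\beta^*=(1-H)/2$. If $U=0$, every $\gamma$ is allowed, and so is every $\beta<1/2$.
\item For $H>1/2$ and the double-well drift $b(x)=x-x^3$, Proposition \ref{finite} with $m=3$ gives a polynomial rate as soon as $\gamma>(1+3H)/2$.
\end{enumerate}

\subsection{Special case of Lipschitz inputs: the exponent is optimal}
For $\gamma=1$ and $H<1/2$, Formula \eqref{exponent} reads $\beta^*=(1-2H)/(2-2H)$.

\begin{theorem}\label{lower}
Let $H<1/2$, $K,\eta>0$ and $\beta>(1-2H)/(2-2H)$. Let $b$ satisfy Assumption \ref{drift} and have bounded derivatives of every order at least $1$. For large $T$, there are $(0,U_0),(0,U_1)\in\mathcal U_T(1,K,\eta)$ such that the total variation distance between the laws of $(X(t))_{t\leqslant T}$ under
\[
(b,U_0)\qquad\text{and}\qquad(b-T^{-\beta}\,\mathrm{Id},U_1)
\]
tends to $0$. Hence, under one of these two models, any estimator of $b'(x)$ has an error of at least $T^{-\beta}/2$ with probability at least $1/2-o(1)$.
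\end{theorem}

If $b$ is not a polynomial on $I$, Theorem \ref{upper} holds uniformly over $\{b-\varepsilon\,\mathrm{Id}:0\leqslant\varepsilon\leqslant1\}$. So the exponents of the two theorems match.

\section{Proofs}

\subsection{Proof of Lemma \ref{probes}}
We first work on $C_c^\infty(\R)$. Let $\ell_1,\ell_2,\ell_3$ be nonnegative and nonzero, with supports in three disjoint compact intervals ordered from left to right. Put $\ell:=z_1\ell_1+z_2\ell_2+z_3\ell_3$. By \eqref{kernel}, $A\ell_1$ has a strict constant sign to the right of the support of $\ell_1$. The coefficient of $z_1z_2^d$ in $\mu_d(\ell)$ is $\int A\ell_1\,\ell_2^d\neq0$. So $\mu_d\not\equiv0$.

Let $0\leqslant i\leqslant e\leqslant d-2$, and consider the coefficient of $z_1z_2^{m-e}z_3^e$ in $\nu_i(\ell)$. Since $m-i\geqslant m-e>\max(e,1)$, the inner integral has to supply $z_2^{m-i}$. The coefficient is therefore zero if $i<e$. If $i=e$, that part of the inner integral vanishes on the support of $\ell_1$, so the coefficient equals
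\[
\int A\ell_1(s)\ell_3(s)^e\int_{-\infty}^s\ell_2(r)^{m-e}dr\,ds\neq0.
\]
Thus $\nu_0,\dots,\nu_{d-2}$ are linearly independent. So a finite subset of $C_c^\infty(\R)$ has the two required properties.

To turn its elements into probes, take $\chi_k\in C_c^\infty(\R)$ with $\int s^i\chi_k(s)ds=\mathbf 1_{i=k}$ for $0\leqslant i,k<p$. The function
\[
\ell_R:=\ell-\sum_{k<p}\left(\int s^k\ell(s)ds\right)R^{-1-k}\chi_k(\cdot/R)
\]
has $p$ vanishing moments. As $R\to\infty$, $\ell_R\to\ell$ in $L^2\cap L^\infty$. Also $A\ell_R\to A\ell$ in $L^1$, because $\|A(\chi_k(\cdot/R))\|_1=R^{1-2H}\|A\chi_k\|_1$. So $\mu_d$ and the $\nu_i$ converge, and both properties persist for large $R$. Finally, translating, dilating and normalizing $\ell_R$ multiplies $\mu_d$ and the vector $(\nu_i)_i$ by nonzero scalars.\qed

\subsection{Proof of Proposition \ref{occupation}}
Let $x_J$ be the midpoint of $J\in\mathcal J$. Call $[t_j,t_{j+1}]$ a window.

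\medskip\noindent\emph{Step 1. With high probability, every $x_J$ is hit in at least $\sqrt\Delta\,T$ windows.}
Fix $R\geqslant1$ with $I\subset[-R,R]$. There is $C_R$ such that $b\geqslant-C_R$ on $]-\infty,R]$ and $b\leqslant C_R$ on $[-R,\infty[$. Let $0<t\leqslant\min(1/2,R/C_R)$. Given $\F_k$, the increment $B(k+t)-B(k)$ is Gaussian with variance $v_Ht^{2H}$, where $v_H>0$, and with a mean $\bar B_k$ satisfying $\E|\bar B_k|\leqslant1$.

Call an integer $k\in[0,T[$ regular if $|X(k)|\vee|\bar B_k|\leqslant R$. By \eqref{apriori}, $\E|X(k)|\leqslant C$. So at least $T/2$ integers are regular, with probability at least $1-C/R$.

Let $E_k^J$ be the event that $k$ is regular and $\sgn(x_J-X(k))(B(k+t)-B(k))\geqslant5R$, with $\sgn(0):=1$ here. For regular $k$,
\[
\PP(E_k^J\,|\,\F_k)\geqslant\pi_R:=\PP\big(\mathcal N(0,1)\geqslant6Rv_H^{-1/2}t^{-H}\big).
\]
Apply Chebyshev's inequality to the martingale $\sum_k(\mathbf 1_{E_k^J}-\PP(E_k^J|\F_k))$, and take a union bound over the $o(T)$ intervals $J$. With probability at least $1-C/R-o(1)$, for every $J$, at least $\pi_RT/4$ of the events $E_k^J$ occur.

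Since $\gamma\wedge1>H$, we can fix $t$ so small that
\[
\PP(|U(k+t)-U(k)|>R)\leqslant2\exp\big(-R^2t^{-2(\gamma\wedge1)}/K^2\big)\leqslant\pi_R/R.
\]
So $|U(k+t)-U(k)|>R$ for at most $\pi_RT/8$ integers, with probability at least $1-8/R$.

If $E_k^J$ occurs and $|U(k+t)-U(k)|\leqslant R$, then $X$ hits $x_J$ in $[k,k+t]$. Indeed, if $X<x_J$ on this interval, then $X(k+t)\geqslant-R-R-R+5R>x_J$, a contradiction. The case $X>x_J$ is symmetric. We get $\pi_RT/8$ windows with probability at least $1-C/R-o(1)$. Since $R$ is arbitrary and $\Delta\to0$, Step 1 follows.

\medskip\noindent\emph{Step 2. Landing in $J$.}
Fix a normalized $\ell_*$ with $\ell_*(1)>0$. Use \eqref{split} with $(\ell,t,\tau)=(\ell_*,t_j,\Delta)$, and put $Z^\perp:=U+B^\perp$ and $\lambda:=a_0\sqrt{\log(1/\Delta)}$. Let $\Omega_j$ be the event that $|Z-Z(t_j)|\leqslant\lambda\Delta^H$ on the $j$-th window. Define $\Omega_j^\perp$ in the same way with $Z^\perp$. For a suitable $a_0=a_0(H)$ and large $T$, both events have probability at least $1-\Delta^2$. So, with high probability,
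\[
\sum_j\big(1-\mathbf 1_{\Omega_j}\big)+\sum_j\big(1-\PP(\Omega_j^\perp\,|\,\F_{t_j})\big)\leqslant\sqrt\Delta\,T/2.
\]
If $\Omega_j$ occurs and $X$ hits $x_J$ in the $j$-th window, then $|X(t_j)-x_J|\leqslant3\lambda\Delta^H$.

Suppose that this last inequality holds and that $\Omega_j^\perp$ occurs. Given $\mathcal G$ and $B^\perp$, we have $X(t_{j+1})=\Psi(N)$ for a smooth function $\Psi$. For $|z|\leqslant6\lambda/\ell_*(1)$ and large $T$, the corresponding path stays in $I^1$, and
\[
|\Psi(z)-x_J-z\Delta^H\ell_*(1)|\leqslant5\lambda\Delta^H,\qquad|\Psi'(z)|\leqslant1.
\]
So $\Psi^{-1}(J)$ has length at least $|J|$ within this range of $z$. Its Gaussian measure is at least $|J|\Delta^{a_1}$, for some $a_1=a_1(H)$. With Step 1, we get with high probability
\[
\sum_j\PP(X(t_{j+1})\in J\,|\,\F_{t_j})\geqslant|J|\Delta^{a_1+1/2}T/2\ ;\quad\forall J\in\mathcal J.
\]
The difference between this sum and $\sum_j\mathbf 1_J(X(t_{j+1}))$ is a martingale with variance at most $T/\Delta$. For small $\eta$, Chebyshev's inequality and a union bound give the result with $a_H=a_1+2$.\qed

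\subsection{Proof of Proposition \ref{finite}}
Let $\tilde b$ be the product of $b$ and a fixed smooth cutoff, equal to $1$ on $I^1$ and supported in $I^2$. For large $T$, some $c_*\in\mathcal N_T$ satisfies $\|c_*-\tilde b\|_\infty\leqslant1/T$. For $c\in\mathcal N_T$, put $g:=\tilde b-c$ and
\[
r_i:=T^{-1}+\max_{i\leqslant k\leqslant m+1}\|g^{(k)}\|_{I^\Delta}\ ;\quad1\leqslant i\leqslant m+1.
\]
Then $r_{i+1}\leqslant r_i\leqslant3\log T$, and
\begin{equation}\label{interpolation}
r_i\leqslant C\big(\Delta^{-m}\|g^{(i)}\|_I+T^{-1}\big).
\end{equation}
Indeed, each $y\in I^\Delta$ is within distance $\Delta$ of an interval $I'\subset I$ of length $\Delta$. The Taylor polynomial $Q$ of $g^{(i)}$ at $y$, of degree $D-i-1$, is within $C\Delta^{D-i}\log T$ of $g^{(i)}$ on $I'$. By scaling and equivalence of norms, $|g^{(k)}(y)|\leqslant C\Delta^{i-k}\|Q\|_{I'}$. The choice of $D$ gives \eqref{interpolation}.

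\medskip\noindent\emph{A local model.}
Fix $j$, $n$ and $\ell$, and write $\tau=\tau_n$. We work on the $\F_{t_j}$-measurable event $x:=X(t_j)\in I$. Use \eqref{split} at $t=t_j$, and put
\[
\zeta(s):=(U+B^\perp)(t_j+\tau s)-(U+B^\perp)(t_j)\ ;\quad|s|\leqslant\tau^{-1/2}.
\]
Since $\sqrt\tau\leqslant\Delta$, Condition (2) of Definition \ref{inputs} shows that \emph{$N$ is independent of $(\F_{t_j},\zeta)$}. For $z\in\R$, let $x_z$ solve
\[
x_z(s)=x+\zeta(s)+z\ell(s)+\tau y_z(s),\qquad y_z(s):=\int_0^s\tilde b(x_z(r))dr.
\]
Let $\tilde Y(c)$ be the residual computed with $x_{\tau^HN}(s)$ in place of $X(t_j+\tau s)$. This path is driven by $Z$, so $\tilde Y(c)$ is $\F_{t_{j+1}}$-measurable. With high probability, all these paths stay in $I^1$. In that case $\tilde Y(c)=Y_j^{n,\ell}(c)$ for all $n$, $\ell$, $c$ and all $j$ such that $X(t_j)\in I$.

Since $\int\phi_\tau\ell'=1$, we have $\tilde Y(c)=N+\tau^H\Theta(\tau^HN)$, where
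\begin{gather*}
\Theta(z):=\tau^{-2H}\left(a+\tau g(x)\int\phi_\tau+\tau G(z)\right),\\
a:=\int\phi_\tau\,d\zeta,\qquad G(z):=\int\phi_\tau(s)\big(g(x_z(s))-g(x)\big)ds.
\end{gather*}
The formulas $\He_n(N+y)=\sum_k\binom nk\He_{n-k}(N)y^k$ and $\E(\He_k(N)f(N))=\E f^{(k)}(N)$ give the exact identity
\begin{equation}\label{hermite}
\E\big(\He_n(\tilde Y(c))\,|\,\F_{t_j}\big)=\tau^{nH}\sum_{k=1}^n\binom nk\E\big((\Theta^k)^{(n-k)}(\tau^HN)\,|\,\F_{t_j}\big).
\end{equation}
Let $M_n(c)$ be the left-hand side multiplied by $\tau^{2H-1-nH}$. Note that
\[
\tau^{n(\gamma-2H)}=\tau^{-nH}T^{-1/2}=T^{-\beta^*},
\]
and put
\[
\Lambda:=T^{-\beta^*}\max_{n\in\{d+1,m+1\}}\tau_n^{2H-1}\geqslant T^{-1/2},\qquad
F_\ell:=\sum_{i=0}^{d-2}\binom mi\nu_i(\ell)g^{(i+1)}b^{(m-i)}.
\]

We write $O_*(y)$ for a quantity bounded by $Ry$, where the random variable $R$ does not depend on $c$, and $\|R\|_{L^q}\leqslant C_q(\log T)^C$ for every finite $q$, uniformly in $j$ and in the input. This notation is stable under sums, products and conditional expectations.

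\begin{lemma}\label{expansion}
For $c\in\mathcal N_T$:
\begin{enumerate}
\item $\E(\He_n(\tilde Y(c_*))\,|\,\F_{t_j})=O_*(T^{-1/2})$.
\item $M_{d+1}(c)=(d+1)\mu_d(\ell)g^{(d)}(x)+O_*(\bar\tau^\kappa r_d+\bar\tau^{1+\kappa}r_1+\Lambda)$.
\item If $r_d\leqslant\bar\tau r_1$, then $M_{m+1}(c)=(m+1)\bar\tau F_\ell(x)+O_*(r_d+\bar\tau^{1+\kappa}r_1+\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The input.} Put $\phi=A\ell$. By \eqref{decay}, $|\int s^i\phi_\tau|\leqslant C\tau^{(p-i)/2}$ for $i<p$, and $\int|\phi_\tau'||s|^\gamma\leqslant C$. A Taylor expansion at $t_j$ then shows that $U$ contributes $O_*(\tau^\gamma)$ to $a$. The contribution of $B^\perp$ has the law of $\tau^H\int(\phi_\tau-\phi)dB$. By \eqref{covariance}, its variance is at most $C(\|\phi_\tau-\phi\|_{L^1}^2+\|\phi_\tau-\phi\|_{H^1}^2)\leqslant C\tau^p$. So $a=O_*(\tau^\gamma)$.

Now $\tilde Y(c_*)=N+\tau^{-H}a+O(T^{-1})$, and the mean of $\He_n(N+\tau^{-H}a)$ with respect to $N$ is $(\tau^{-H}a)^n=O_*(T^{-1/2})$. This proves (1).

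\smallskip\emph{The derivatives of $G$.} Primes on $y_z$ denote derivatives in $z$. If $y_z',\dots,y_z^{(i-1)}$ are bounded, Fa\`a di Bruno's formula gives, for $i\geqslant1$,
\begin{multline}\label{faa}
\partial_z^if(x_z)=f^{(i)}(x_z)\ell^i+\tau\sum_{k=0}^{i-1}\binom ikf^{(k+1)}(x_z)\ell^ky_z^{(i-k)}\\
+O\Big(\tau^2\max_{1\leqslant k\leqslant i}|f^{(k)}(x_z)|\Big).
\end{multline}
Apply this to $f=\tilde b$, and integrate in $s$. We get $\sup|y_z^{(i)}|\leqslant C+C\sqrt\tau\sup|y_z^{(i)}|$. By induction, $y_z^{(i)}$ is bounded for $1\leqslant i\leqslant m$, and
\[
y_z^{(i)}(s)=\int_0^s\tilde b^{(i)}(x_z(r))\ell(r)^idr+O(\sqrt\tau).
\]

From now on, everything is evaluated at $z=\tau^HN$. Scaling and Fernique's theorem give
\[
\sup_s\frac{|x_z(s)-x|}{1+|s|}=O_*(\tau^H),\qquad\sup_s|x_z(s)-x|=O_*(\tau^{H/2}).
\]
Since $\Delta\geqslant\tau^{H/4}$, the indicator of the event that $x_z$ leaves $I^\Delta$ is $O_*(T^{-1})$. Hence $g^{(k)}=O_*(r_i)$ on the range of $x_z$, for $i\leqslant k\leqslant m+1$. Integrating against $\phi_\tau$ and using \eqref{faa} with $f=g$, we obtain
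\begin{equation}\label{first}
G=O_*(\tau^Hr_1),\qquad G^{(i)}=\mu_i(\ell)g^{(i)}(x)+O_*(\tau^Hr_{i+1}+\tau r_1)\quad(1\leqslant i\leqslant m).
\end{equation}
For $i=m$, the terms of \eqref{faa} with at least $d$ derivatives on $g$ are $O_*(r_d)$. In the others, replace $g^{(k+1)}(x_z)$ by $g^{(k+1)}(x)$, then $y_z^{(m-k)}$ by $b^{(m-k)}(x)\int_0^s\ell^{m-k}$, and $\phi_\tau$ by $\phi$. This gives
\begin{equation}\label{second}
G^{(m)}=\tau F_\ell(x)+O_*(r_d+\tau^{1+\kappa}r_1).
\end{equation}

\smallskip\emph{The terms of \eqref{hermite}.} We have $\Theta=O_*(\tau^{\gamma-2H}+\tau^{1-H}r_1)=O_*(\tau^\kappa)$, and $\Theta^{(i)}=\tau^{1-2H}G^{(i)}$ for $i\geqslant1$. Before conditioning, the term $k=1$ of $M_n$ is $nG^{(n-1)}$. Since $n\geqslant3$, the term $k=n$ is
\[
\tau^{2H-1}\Theta^n=O_*\big(\Lambda+\tau^{1+(n-2)(1-H)}r_1\big)=O_*(\Lambda+\tau^{1+\kappa}r_1).
\]
The other terms are linear combinations of the products
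\begin{equation}\label{middle}
G^{(i_1)}\Theta^{(i_2)}\cdots\Theta^{(i_k)},\qquad2\leqslant k<n,\quad\sum_li_l=n-k,\quad i_1=\max_li_l\geqslant1.
\end{equation}

Let $n=d+1$. If $H>1/2$, the only product is $G'\Theta$. It is $O_*(\tau^Hr_2+\tau r_1)$ because $\mu_1=0$, and $\tau=\bar\tau^{(m+1)/3}\leqslant\bar\tau^{1+\kappa}$. If $H<1/2$, every $\Theta^{(i)}$ is $O_*(\tau^\kappa)$. The products are then $O_*(\tau^\kappa r_1)$, and $\tau^\kappa\leqslant\bar\tau^3$ by \eqref{orders}. In both cases, (2) follows from \eqref{first}.

Let $n=m+1$, so that $\tau=\bar\tau$, and assume $r_d\leqslant\tau r_1$. By \eqref{first}, $G^{(i)}=O_*(\tau r_1)$ for $i\geqslant d$. If $H>1/2$, this also holds for $i=1$, and thus for all $i\geqslant1$. So in both cases every $\Theta^{(i)}$ is $O_*(\tau^\kappa)$. The product \eqref{middle} is therefore $O_*(\tau^{1+\kappa}r_1)$ if $H>1/2$ or if $i_1\geqslant d$. In the remaining case, $n-k\leqslant k(d-1)$, so $k\geqslant n/d\geqslant3/\kappa$. The product is then $O_*(\tau^{\kappa(k-1)}r_1)=O_*(\tau^2r_1)$. Now (3) follows from \eqref{second}.
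\end{proof}

\noindent\emph{Concentration.}
Put $V_j:=\tau^{-H}\int\phi_\tau((t-t_j)/\tau)dZ(t)$. These variables are uniformly sub-Gaussian, and $|\tilde Y(c)|\leqslant|V_j|+C$ for all $c\in\mathcal N_T$. Consider the martingale averages
\[
\frac\Delta T\sum_j\mathbf 1_J(X(t_j))\Big(\He_n(\tilde Y(c))-\E\big(\He_n(\tilde Y(c))\,|\,\F_{t_j}\big)\Big).
\]
Inserting the factor $\mathbf 1_{|V_j|\leqslant\log T}$ next to $\He_n$ changes them, uniformly in $c$ and $J$, by a variable of mean $o(1/T)$. After this truncation, Azuma's inequality bounds the probability of a deviation $\Delta^{-1}T^{-1/2}/2$ by $2\exp(-T^{2\eta}/(C\log^{2n}T))$. Since $\log|\mathcal N_T|\leqslant CT^\eta$, a union bound applies. So, with high probability, all these averages are at most $\Delta^{-1}T^{-1/2}$ in absolute value.

By Markov's inequality, with high probability all the variables $R$ implicit in Lemma \ref{expansion} are at most $\Delta^{-1}$. We work on the intersection of these two events, the event where $\tilde Y=Y$, and the event of Proposition \ref{occupation}.

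\medskip\noindent\emph{Conclusion.}
By Lemma \ref{expansion}(1), $\mathcal R_T(\widehat b_T)\leqslant\mathcal R_T(c_*)\leqslant2\Delta^{-1}T^{-1/2}$. Take $c=\widehat b_T$. By Proposition \ref{occupation}, the mean of $M_n(c)$ over the indices $j$ with $X(t_j)\in J$ is at most $C\bar\Lambda$ in absolute value, where
\[
\bar\Lambda:=\Delta^{-a_H-m-2}\Lambda.
\]
The oscillation of $g^{(d)}$ on $J$ is at most $C\Delta^{m+1}r_d$. Lemma \ref{expansion}(2), for a probe with $\mu_d\neq0$, thus gives
\[
\|g^{(d)}\|_I\leqslant C\big(\Delta^{m+1}r_d+\Delta^{-1}\bar\tau^\kappa r_d+\Delta^{-1}\bar\tau^{1+\kappa}r_1+\bar\Lambda\big).
\]
By \eqref{interpolation} and \eqref{small}, the terms in $r_d$ can be absorbed for large $T$. We get
\[
r_d\leqslant C\big(\Delta^{m+3}\bar\tau r_1+\Delta^{-m}\bar\Lambda\big).
\]

Suppose that $r_1>\Delta^{-2m-3}\bar\Lambda/\bar\tau$. Then $r_d\leqslant C\Delta^{m+3}\bar\tau r_1$, so Lemma \ref{expansion}(3) applies. Since $\|F_\ell'\|_I\leqslant Cr_1$, it gives, for all $\ell\in\mathcal L$,
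\[
\|F_\ell\|_I\leqslant C\big(\Delta^{m+1}r_1+\Delta^{-1}r_d/\bar\tau+\Delta^{-1}\bar\tau^\kappa r_1+\bar\Lambda/\bar\tau\big)\leqslant C\Delta^{m+1}r_1.
\]
By Lemma \ref{probes}, $g'b^{(m)}$ is a fixed linear combination of the $F_\ell$. Moreover, $|b^{(m)}|$ is bounded away from zero on some interval $I_0\subset I$ of positive length. Hence $\|g'\|_{I_0}\leqslant C\Delta^{m+1}r_1$. On $I$, the function $g'$ is within $C\|g^{(d)}\|_I$ of a polynomial of degree at most $d-2$. Therefore
\[
\|g'\|_I\leqslant C(\|g'\|_{I_0}+r_d)\leqslant C\Delta^{m+1}r_1.
\]
By \eqref{interpolation}, $r_1\leqslant C(\Delta r_1+T^{-1})$. For large $T$ this is impossible, because $r_1>\Lambda\geqslant T^{-1/2}$.

We have proved that, with high probability,
\[
\|\widehat b_T'-b'\|_I\leqslant r_1\leqslant\Delta^{-a_H-3m-5}\Lambda/\bar\tau.
\]
Finally,
\[
\Lambda/\bar\tau\leqslant\tau_{n_*}^{2H-2}T^{-\beta^*}=T^{-\beta^*+(1-H)/(n_*(\gamma-H))},
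\]
which gives \eqref{rate} for small $\eta$. The constants depend on $b$ only through $L$, $M$, bounds on finitely many derivatives on compact sets, and a lower bound on $\|b^{(m)}\|_I$. This gives the uniformity.\qed

\subsection{Proof of Theorem \ref{lower}}
We take a Gaussian input in one model. In the other, we tilt its law, window by window, so that it imitates the change of drift.

Put $\varepsilon:=T^{-\beta}$. Choose $h_0\in\,]0,H[$ and $h_1\in\,]1-H,1[$ such that $\vartheta:=h_0/h_1$ satisfies $(1-\vartheta)/2<\beta$. Then
\[
q_T:=\varepsilon T^{(1-\vartheta)/2}\log^2T
\]
decays polynomially. The classes increase with $\eta$, so we may decrease $\eta$ until $q_T^2/\Delta\to0$. Fix $\alpha\in\,]H,1/2[$, and put
\[
e_i(t):=\sqrt{2/\Delta}\,\sin(\pi it/\Delta),\qquad\rho_i:=(\Delta/i)^{h_1},\qquad\lambda_i:=(i/\Delta)^{h_0}=\rho_i^{-\vartheta}.
\]

\medskip\noindent\emph{Step 1. The two models.}
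Let $\I^a$ be the Riemann--Liouville integral of order $a$ from $0$. The Mandelbrot--Van Ness representation reads $B=B^-+\KK\dot W$ on $\R_+$, with $\KK=c\,\I^{H+1/2}$. Here $B^-$ is $\F_0$-measurable, and $W$ is an $(\F_t)$-Brownian motion (see \cite{PIC}). Extend functions by zero to negative times, and put $Sf:=f(\cdot-1)$.

On the $j$-th window, let $\dot V(t_j+t):=\sum_{i\geqslant1}\rho_iv_{j,i}e_i(t)$. The sequence $v_j$ is drawn at time $t_j$, using fresh randomness from $\mathcal G$.

In \emph{Model 0}, the drift is $b$ and $U_0:=\KK\dot V$. Put $\xi:=W+V$. Given the past, $v_j$ has a density $P_j\in[1/3,2]$ with respect to the standard Gaussian product measure. This density is chosen in Step 4, as a function of $B^-$ and $\xi|_{[0,t_j]}$.

In \emph{Model 1}, the drift is $b-\varepsilon\,\mathrm{Id}$, the $v_{j,i}$ are independent standard normal variables, and
\[
U_1:=\KK\dot V+\varepsilon\I^1\big((2S-S^2)X+(1-S)^2B^-\big).
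\]
Put $y:=\varepsilon c^{-1}(1-S)^2\I^{1/2-H}(X-B^-)$ and $\xi:=W+V-\I^1y$.

Since $\KK y=\varepsilon(1-S)^2\I^1(X-B^-)$, both models satisfy
\begin{equation}\label{common}
X=\I^1b(X)+B^-+\KK\dot\xi.
\end{equation}
So it suffices to compare the two laws of $(B^-,\xi)$. In Model 1, \eqref{common} also gives
\begin{equation}\label{shift}
y=\varepsilon(1-S)^2(\xi+\mathcal Qb(X)),\qquad\mathcal Q:=c^{-1}\I^{3/2-H}.
\end{equation}

Both inputs satisfy Condition (2) of Definition \ref{inputs}. For Condition (3), choose $\alpha'\in\,]1/2-H,h_1-1/2[$. Under the Gaussian law, $\sum_ii^{-h_1}v_{j,i}\sin(\pi i\,\cdot)$ has a sub-Gaussian $C^{\alpha'}$ norm $R_j$. This remains true under a density bounded by $2$. The function $\dot V$ vanishes at the $t_j$, and $(\KK\dot V)'$ is a multiple of its Marchaud derivative of order $1/2-H$. So
\[
\|(\KK\dot V)'\|_\infty\leqslant C\|\dot V\|_{C^{\alpha'}}\leqslant C\Delta^{h_1-1/2-\alpha'}\max_jR_j,
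\]
and the sub-Gaussian norm of the right-hand side tends to $0$.

In Model 1, let $m_T<\infty$ be the largest sub-Gaussian norm of $\sup_{[k,k+1]}|X|$, for $k<T$. By \eqref{apriori}, $m_T\leqslant C(1+\varepsilon m_T)$, so $m_T\leqslant C$. Hence both inputs satisfy Condition (3) for large $T$.

\medskip\noindent\emph{Step 2. One window.}
Condition on $B^-$ and $\xi|_{[0,t_j]}$. From now on, $W$, $V$ and $\zeta$ denote the increments of $W$, $V$ and $\xi$ after $t_j$, as functions on $[0,\Delta]$. Put $x:=X(t_j+\cdot)$. On this window, \eqref{common} and \eqref{shift} read
\begin{equation}\label{window}
x=x_0+\KK\dot\zeta+\I^1b(x),\qquad y=\varepsilon(\zeta+\mathcal Qb(x)+y_0),
\end{equation}
where the functions $x_0$ and $y_0$ are determined by the past. Call the past \emph{good} if $\|x_0\|_\infty+\|y_0\|_{C^\alpha}\leqslant\log^2T$.

In Model 1, all the pasts are good with probability tending to $1$. Indeed, with such a probability, the following are $O(\log T)$ throughout $[0,T]$: $X$, $\dot V$, the local $\alpha$-H\"older seminorms of the Brownian motion, and the functions $\KK\dot W$ of all windows. The kernel of $(1-S)^2\mathcal Q$ and its derivative are integrable. So \eqref{shift} gives $\|y\|_\infty\leqslant C\varepsilon(\log T+\|y\|_\infty)$, and then $\|y\|_{C^\alpha}\leqslant C\varepsilon\log T$. The bounds on $x_0$ and $y_0$ follow from \eqref{window}.

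Fix a good past. Under the \emph{reference measure}, $w_i:=\int e_i\,dW$ and $v_i:=v_{j,i}$ are independent standard normal variables, $\zeta=W+V$, and $(x,y)$ is defined by \eqref{window}. Expectations below refer to this measure. By Girsanov's theorem (see \cite[Chapter 7]{LS}), the law of $\zeta$ in Model 1 has density $\E(\mathcal E\,|\,\zeta)$, where
\[
\mathcal E:=\exp\left(-\int_0^\Delta y\,dW-\frac12\int_0^\Delta y^2dt\right).
\]
We have $|y|\leqslant C\varepsilon(\log^2T+\|\zeta\|_\infty+\|\KK\dot\zeta\|_\infty)$. By Fernique's theorem, $\E\mathcal E=1$ and $\E\mathcal E^4\leqslant C$ for large $T$. In Model 0, the density is $\E(P_j(v)\,|\,\zeta)\geqslant1/3$.

\medskip\noindent\emph{Step 3. Weighted Malliavin derivatives.}
Let $\|\mathbf D^nF\|_\lambda$ be the Hilbert--Schmidt norm of the $n$-th derivative of $F$ in the coordinates $(w,v)$, each derivative in $w_i$ or $v_i$ being multiplied by $\lambda_i$. We claim that
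\begin{equation}\label{weighted}
\E\|\mathbf D^n\mathcal E\|_\lambda^2\leqslant C_n(\varepsilon\log^2T)^2\ ;\quad\forall n\geqslant1.
\end{equation}

The quantity $\|\mathbf D^nF\|_\lambda^2$ is the mean square of the derivative of $F$ along $n$ independent random directions $(\lambda_iw_i^*,\lambda_iv_i^*)_i$, where $w_i^*$ and $v_i^*$ are standard normal. One may first truncate these directions, since all the bounds below are uniform in the truncation. Let $W^*$ and $V^*$ be the corresponding variations of $W$ and $V$.

Since $h_0<1/2$, the norm $\|f\|_\lambda:=(\sum_i\lambda_i^2\langle f,e_i\rangle^2)^{1/2}$ is equivalent, for $\Delta=1$, to the norm of $H^{h_0}(]0,1[)$; see \cite[Chapter 1, Section 11]{LM}. By Sobolev embedding and scaling,
\[
\|f|_{[0,\Delta]}\|_\lambda^2\leqslant C\int|\omega|^{2h_0}|\widehat f(\omega)|^2d\omega\ ;\quad f\in L^2(\R).
\]
Extending functions from $[0,\Delta]$, we deduce that $\|f\|_\lambda\leqslant C\|f\|_{C^\alpha}$. Taking $f=(t-\cdot)_+^{H-1/2}-(t'-\cdot)_+^{H-1/2}$, we see that the increments of $\KK\dot W^*$ have variance at most $C|t-t'|^{2(H-h_0)}$. Taking $f=\mathbf 1_{[t',t]}$, those of $W^*$ have variance at most $C|t-t'|^{1-2h_0}$. Also $\lambda_i\rho_i\leqslant1$, so the covariance of $V^*$ is dominated by that of a Brownian motion. By Kolmogorov's criterion,
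\[
R^*:=\|W^*\|_\infty+\|\KK\dot W^*\|_\infty+\|V^*\|_{C^\alpha}+\|\KK\dot V^*\|_\infty
\]
has bounded moments of every order.

Put $\bar y:=V+\mathcal Qb(x)+y_0$, so that $y=\varepsilon(W+\bar y)$. By It\^o's formula,
\[
\log\mathcal E=-\frac\varepsilon2\big(W(\Delta)^2-\Delta\big)-\varepsilon\int\bar y\,dW-\frac{\varepsilon^2}2\int(W+\bar y)^2dt.
\]
By Gr\"onwall's lemma, the map $\KK\dot\zeta\mapsto b(x)$ has bounded Fr\'echet derivatives of every order for the uniform norm. The operator $\mathcal Q$ is bounded from $C^0$ to $C^\alpha$. So the derivative of $\bar y$ along $n\geqslant1$ directions has $C^\alpha$ norm at most $C_nR_1^*\cdots R_n^*$. The norm $\|\bar y\|_{C^\alpha}$ itself is $O(\log^2T)$ in every $L^q$.

The $n$-th derivative of $\int\bar y\,dW$ is the sum of $\int\mathbf D^n\bar y\,dW$ and $n$ terms $\int\mathbf D^{n-1}\bar y\,dW_l^*$, where the $l$-th direction is omitted from $\mathbf D^{n-1}\bar y$. The first term is bounded by the Burkholder--Davis--Gundy inequality. Given everything but the $l$-th direction, the $l$-th of the other terms is Gaussian, with standard deviation at most $C\|\mathbf D^{n-1}\bar y\|_{C^\alpha}$. The remaining two terms of $\log\mathcal E$ only require uniform norms. Hence $\|\mathbf D^n\log\mathcal E\|_\lambda$ is $O(\varepsilon\log^2T)$ in every $L^q$. The chain rule and $\E\mathcal E^4\leqslant C$ give \eqref{weighted}.

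\medskip\noindent\emph{Step 4. Matching Hermite coefficients.}
With multi-indices $a$ and $a'$, expand
\[
\mathcal E=\sum_{a,a'}c_{a,a'}\He_a(w)\He_{a'}(v),\qquad c_{0,0}=1.
\]
By \eqref{weighted}, for each $n\geqslant1$,
\begin{equation}\label{coefficients}
\sum_{|a|+|a'|=n}a!\,a'!\,c_{a,a'}^2\lambda^{2a}\leqslant C_n(\varepsilon\log^2T)^2.
\end{equation}
Fix $n_0$ with $\Delta^{h_0n_0}\leqslant1/T$. Since $\lambda_i\geqslant\Delta^{-h_0}$, Inequality \eqref{weighted} with $n=n_0+1$ shows that the terms of degree above $n_0$ have total $L^2$ norm at most $Cq_T/T$.

The conditional expectation of $\exp(sw_i+tv_i-(s^2+t^2)/2)$ given $w_i+\rho_iv_i$ depends on $(s,t)$ only through $s+\rho_it$. Therefore
\begin{equation}\label{swap}
\E\big(\He_a(w)\He_{a'}(v)\,|\,\zeta\big)=\rho^{-a}\E\big(\He_{a+a'}(v)\,|\,\zeta\big).
\end{equation}
Define
\[
P(v):=\sum_{|a|+|a'|\leqslant n_0,\ \rho^a\geqslant T^{-1/2}}c_{a,a'}\rho^{-a}\He_{a+a'}(v).
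\]
In this sum, $\rho^{-a}\leqslant\lambda^aT^{(1-\vartheta)/2}$. Each multi-index $a+a'$ occurs at most $2^{n_0}$ times, and $(a+a')!\leqslant2^{n_0}a!\,a'!$. So $\E P=1$ and, by \eqref{coefficients}, $\|P-1\|_2\leqslant Cq_T$.

The omitted terms of degree at most $n_0$ satisfy $\lambda^a>T^{\vartheta/2}$. By \eqref{coefficients} and \eqref{swap},
\[
\|\E(\mathcal E-P\,|\,\zeta)\|_2\leqslant C\varepsilon T^{-\vartheta/2}\log^2T+Cq_T/T\leqslant Cq_TT^{-1/2}.
\]
Let $P_j$ be $(P\vee\frac12)\wedge\frac32$ divided by its mean. By hypercontractivity, $\|P-1\|_{2k}\leqslant C_kq_T$, so $\|P_j-P\|_2\leqslant C_kq_T^k$ for every $k$. Hence, for large $T$, we have $P_j\in[1/3,2]$ and
\[
\|\E(\mathcal E-P_j\,|\,\zeta)\|_2\leqslant Cq_TT^{-1/2}.
\]
If the past is not good, put $P_j:=1$.

\medskip\noindent\emph{Step 5. Conclusion.}
Given a good past, the Kullback--Leibler divergence of Model 1 from Model 0 on one window is at most the $\chi^2$ divergence, which is at most $Cq_T^2/T$. Stop $\xi$ at the first $t_j$ whose past is not good. By the chain rule, the divergence between the two stopped laws is at most $Cq_T^2/\Delta$, which tends to $0$. In Model 1, the probability of stopping before $T$ tends to $0$ by Step 2. Pinsker's inequality completes the proof.\qed

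\end{document}
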